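# Graph Surgery Across Small Sites: How Many Records per Environment Does a Stable Predictor Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph surgery estimator is the same in all environments of a selection diagram, and unlimited data from any one of them determine it. We ask what happens when the data come from many environments that each supply only $k$ records. Some finite $k$ always suffices, and the smallest such $k$ obeys a gap theorem. A polynomial-time graphical test decides whether the records can be pooled, in which case $k=1$. Suppose the test fails and every variable has at least $q\ge3$ values. Then every method needs at least $q/15$ records per environment, however many environments it sees. For a fixed diagram it needs $q-O(1)$, which is tight. The worst case on $n$ variables with $q$ values each is $\Theta(q^{n-2})$. For a class of treatment diagrams the requirement is set by a minimum vertex cut, and deciding whether it grows like $q$ or like $q^2$ is NP-hard.

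## 1 INTRODUCTION

A clinical registry may cover thousands of practices and hold only a few relevant patients from each. The practices differ in how they test and prescribe, and a model trained on the registry should not depend on these habits. Subbaswamy, Schulam and Saria (2019) proposed *graph surgery* to remove such dependence. The modeler marks the *mutable* variables, whose mechanisms may differ between environments, and predicts with a distribution in which those variables are intervened on. If this distribution is identifiable, one formula recovers it from the data distribution of any single environment.

When the sites are small, no single site's distribution is known. The obvious remedy is to pool the records, as those authors do in their bike rental experiment. Pooling can fail. Suppose an unrecorded severity $U$ influences a triage score $W$ and an outcome $T$, and the score guides a treatment $A$. Both scoring and treatment vary by hospital (Figure 1a). The surgery estimator is
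$$P(t\mid do(a))=\sum_w P(t\mid w,a)\,P(w).\tag{1}$$
Let all variables take values $\pm1$, with $U$ uniform and $T=U$, so the treatment does nothing. There are two equally common kinds of hospital, $e=\pm1$, with $E[W\mid U]=\rho eU$ and $E[A\mid W]=\rho eW$ for some $0<\rho<1$. In either kind, (1) correctly gives $E[T\mid do(a)]=0$. On the pooled data it gives $\rho^2a$, so a useless treatment can appear almost decisive.

$$\text{(a)}\quad W\to A\to T,\quad W\leftrightarrow T\qquad\qquad\text{(b)}\quad W\to A\to T,\quad A\leftrightarrow W\leftrightarrow T$$

*Figure 1: (a) The triage diagram, with $W$ and $A$ mutable. (b) After pooling, the hospital confounds $W$ and $A$.*

No other formula for the pooled data works, because the effect is not identifiable in Figure 1b. However, a registry also tells us which records came from the same site. In this example we will see that three records per site identify the effect and two do not. This raises a general question: how many records per environment does a surgery estimator need?

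**Contributions:** We show that the required number is always finite, and we give an estimator (Theorem 1). Our main result holds for every selection diagram and every surgery estimator: either pooling works, or the requirement grows at least linearly with the number of values per variable (Theorem 2). We compute the requirement exactly for unrestricted covariate adjustment (Theorem 3). We also determine its order of growth for treatment diagrams with arbitrary confounding among the covariates and the outcome (Theorem 4).

## 2 RELATED WORK

Later work on graph surgery has treated unknown graphs (Subbaswamy and Saria, 2020) and worst-case optimality (Subbaswamy, Chen and Saria, 2022; Liu et al., 2023). The underlying identification theory takes a full distribution as input (Tian and Pearl, 2002; Tian, 2004; Shpitser and Pearl, 2006). It is well known that an ignored environment acts as a confounder (Huang et al., 2020). Existing theory therefore covers one record per environment and infinitely many. Our subject is the range between them.

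The closest causal work concerns grouped data. Weinstein and Blei (2024) study identification in hierarchical causal models as the groups become infinitely large. Guo et al. (2023, 2024) work with very small groups, assuming that there are no hidden confounders and that different mechanisms vary independently. Either assumption makes pooling valid in our problem (Section 4.1), and a selection diagram makes neither. Schur et al. (2026) use many small environments as instruments.

The mutable mechanisms are incidental parameters in the sense of Neyman and Scott (1948). Econometric work removes such parameters by functional differencing (Bonhomme, 2012) or balancing statistics (Arkhangelsky and Imbens, 2024), or settles for bounds (Chernozhukov et al., 2013). Vandermeulen and Scott (2019) find the group size that identifies a mixture with a given number of components. We allow any number of environments and seek only a quantity they share. We know of no earlier lower bound on group size that applies to all causal diagrams.

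Our upper bounds use the fact that $k$ samples give unbiased estimates of polynomials of degree $k$ (Halmos, 1946). The lower bounds borrow the perturbations of latent variable models studied by Evans (2018), the top-degree monomial argument of Alon (1999), and the parity construction of Shpitser and Pearl (2006). They also use a labeling with one bit per cycle, of a kind that appears in hat guessing games (see Gadouleau, 2018).

## 3 METHODS

Section 3.1 defines the problem, Section 3.2 gives the estimator, and Section 3.3 states the main results. Longer proofs are in the appendix.

### 3.1 Preliminaries

**Notation:** The diagram $\mathcal G$ is a DAG with $n\ge2$ observed variables $\mathbf O$, including the target $T$, and unobserved variables $\mathbf U$. Selection variables point to the mutable set $\mathbf M\subseteq\mathbf O$. Each $v\in\mathbf O$ has a finite state space $\mathcal X_v$. The smallest and largest sizes are $q\ge2$ and $\bar q$. The unobserved variables are independent, have no parents, and have arbitrary finite state spaces. Every mechanism $p_v(x_v\mid\text{parents})$ is strictly positive.

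We write $v\leftrightarrow v'$ if $v$ and $v'$ share an unobserved parent. A set is *connected* if the bidirected edges inside it connect it. The *districts* of $\mathbf B\subseteq\mathbf O$ are its maximal connected subsets. A *sink* of $\mathbf B$ is a member with no child in $\mathbf B$.

**Interventional Distributions:** Let $Q[\mathbf B]=\sum_{\mathbf u}p(\mathbf u)\prod_{v\in\mathbf B}p_v$, so that $Q[\mathbf O]$ is the observed law. Two facts follow from this definition (Tian and Pearl, 2002). First, $Q[\mathbf B]$ is the product of $Q[\mathbf C]$ over the districts $\mathbf C$ of $\mathbf B$. Second, $Q[\mathbf B\setminus\{w\}]=\sum_{x_w}Q[\mathbf B]$ when $w$ is a sink of $\mathbf B$.

For a connected set $\mathbf C$, start from $\mathbf B=\mathbf O$ and repeat the following moves until nothing changes:

1. Replace $\mathbf B$ by its district containing $\mathbf C$.
2. Delete a sink of $\mathbf B$ that is not in $\mathbf C$.

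The result is the *closure* of $\mathbf C$ (Evans and Richardson, 2019). It is the largest connected superset of $\mathbf C$ whose sinks all lie in $\mathbf C$, because any such superset survives both moves. We call $\mathbf C$ *closed* if it equals its closure. In that case the moves yield a formula for $Q[\mathbf C]$ in terms of the observed law (Appendix B.1).

**Surgery Estimators:** A query consists of sets $\mathbf X\supseteq\mathbf M$ and $\mathbf Z\subseteq\mathbf O\setminus(\mathbf X\cup\{T\})$. With $\mathbf Y=(\mathbf Z\cup\{T\})\setminus\mathbf X$, it defines
$$P_s=P_{\mathbf X}(\mathbf Y)\Big/\sum_T P_{\mathbf X}(\mathbf Y).$$
This includes the case in which $T$ is intervened on. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in the subgraph on $\mathbf O\setminus\mathbf X$. Then $P_{\mathbf X}(\mathbf Y)=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]$.

Some districts cancel in the normalization, as in Tian (2004). The *family* of $v$ consists of $v$ and all its parents. Form a graph on $\{T\}\cup(\mathbf D\setminus\mathbf Y)\cup\mathbf U$ by joining two variables when both lie in the family of some $v\in\mathbf D$. Let $\Xi$ be the component of $T$. Call $v\in\mathbf D$ *relevant* if its family meets $\Xi$. Variables that share an unobserved parent are relevant together, so we may speak of relevant districts of $\mathbf D$. The other districts contribute a factor free of $T$. Hence the factors $Q[\mathbf C]$ of the relevant districts determine $P_s$.

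We call $P_s$ a *surgery estimator* if its relevant districts are closed in $\mathcal G$. Every output of the original algorithm qualifies, since the ID algorithm succeeds only when all districts of $\mathbf D$ are closed. The query is fixed throughout.

**Populations of Environments:** The *stable mechanisms* are $p(\mathbf u)$ and the $p_v$ with $v\notin\mathbf M$. An environment $e$ supplies the remaining mechanisms and has observed law $P_e$. A *population* consists of stable mechanisms and a finitely supported distribution $\pi$ over environments. Each site draws an environment from $\pi$ and reports $k$ independent records from it. With unlimited sites, we learn the *$k$-record law*
$$P^{(k)}=\sum_e\pi(e)\,P_e^{\otimes k}.$$

**Definition 1 (Record threshold).** A quantity is *$k$-identifiable* if it takes the same value in any two populations with the same $k$-record law. The *record threshold* $k^*$ is the least $k\ge1$ for which $P_s$ is $k$-identifiable.

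Below $k^*$, no estimator is consistent for all populations. Our upper bounds also hold when $\pi$ has infinite support.

**Definition 2 (Pooled diagram).** The diagram $\mathcal G^+$ is $\mathcal G$ with one more unobserved variable, whose children are $\mathbf M$.

A population is the same thing as a model of $\mathcal G^+$, and $P^{(1)}$ is that model's observed law. The two diagrams have the same relevant districts, because $\mathbf D$ is disjoint from $\mathbf M$.

### 3.2 The Grouped Surgery Estimator

An identifying formula involves division, so it need not commute with averaging over environments. We clear its denominators before averaging. Say that a function $\psi$ of the stable mechanisms has a *formula of degree $k$* if
$$\psi=\alpha(P_e)/\beta(P_e)\quad\text{in every environment of every population},$$
where $\alpha$ and $\beta\ne0$ are fixed homogeneous polynomials of degree $k$ with nonnegative coefficients. We can raise the degree by multiplying both by $\sum_{\mathbf o}P_e(\mathbf o)=1$.

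After a common rescaling, $\alpha(P_e)$ and $\beta(P_e)$ are the expectations of $[0,1]$-valued functions of $k$ records. Let $\hat\alpha_i$ and $\hat\beta_i$ be their values at site $i$, and put $\hat\psi=\sum_i\hat\alpha_i/\sum_i\hat\beta_i$.

**Proposition 1.** *If $\psi\in[0,1]$ has a formula of degree $k$, it is $k$-identifiable. For $N$ independent sites with arbitrary environments, with probability at least $1-\varepsilon$,*
$$|\hat\psi-\psi|\le\sqrt{2N\log(2/\varepsilon)}\Big/\sum_i\hat\beta_i$$
*whenever the denominator is positive.*

*Proof.* Averaging $\alpha(P_e)=\psi\beta(P_e)$ over $e$ expresses $\psi$ as a ratio of linear functions of $P^{(k)}$, with a positive denominator. The variables $\hat\alpha_i-\psi\hat\beta_i$ are independent, have mean zero, and lie in $[-1,1]$. Hoeffding's inequality gives the bound. ∎

> **Algorithm 1: Grouped Surgery**
>
> 1. Find the relevant districts and their closures in $\mathcal G^+$.
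> 2. *Pooling test.* If all are closed in $\mathcal G^+$, derive the formulas for their factors in $\mathcal G^+$ and evaluate them on the pooled records.
> 3. Otherwise, derive the formulas in $\mathcal G$ and estimate each value of each factor by Proposition 1.
> 4. Assemble $P_s$ from the factors.

The pooling test takes polynomial time and does not depend on the state spaces.

### 3.3 Soundness and Completeness

Step 3 always works if the sites are large enough.

**Theorem 1 (Soundness).** *For every surgery estimator, each value of each relevant factor has a formula of degree at most $4^n\bar q^{\,n-2}$. Hence $k^*\le4^n\bar q^{\,n-2}$.*

One might hope that two or three records per site would be enough for some diagrams that fail the pooling test, whatever their state spaces. There is no such diagram.

**Theorem 2 (Completeness).** *If a surgery estimator passes the pooling test, then $k^*=1$. If it fails the test and $q\ge3$, then*
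$$k^*\ \ge\ \max\{2,\ q/15,\ q-c\},$$
*where $c$ depends only on the diagram and the query.*

**Corollary 1.** *The record threshold is bounded over all finite state spaces if and only if the pooling test passes. If the test fails and the variables are real-valued, no finite $k$ suffices.*

*Proof.* The first claim is immediate. For the second, take two populations that agree on $k$ records but not on $P_s$, using a large $q$. Replace each value $i$ by a uniform draw from $[i,i+1)$, and let children read only the integer part. ∎

## 4 CONNECTIONS WITH EXISTING APPROACHES

We first identify familiar settings in which small sites cost nothing. We then compute the cost for covariate adjustment.

### 4.1 Relationship with Graph Pruning and Independent Mechanisms

**Proposition 2.** *One record per environment suffices in each of these cases:*

1. *The predictor is a conditional distribution $P_e(T\mid\mathbf Z)$ that does not depend on $e$.*
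2. *The diagram has no bidirected edges, or has at most one mutable variable.*
3. *The mechanisms of different mutable variables are known to be independent under $\pi$.*

*Proof.* In the first case, a mixture of laws with a common conditional has that conditional. In the second, the pooling test passes: either the relevant districts remain isolated in $\mathcal G^+$, or $\mathcal G^+$ has no new bidirected edge. In the third, $P^{(1)}$ is the law of the environment obtained by averaging each mechanism separately. ∎

Graph pruning therefore always tolerates pooling. The cost arises only for the additional predictors that surgery makes available.

### 4.2 Covariate Adjustment and Minimum Cuts

Extend Figure 1a by replacing $W$ with a nonempty set $\mathbf W$ of mutable covariates. They form a complete DAG, are all parents of $A$, and share one unobserved parent with $T$.

**Theorem 3.** *In this diagram, $P(T\mid do(A))$ has record threshold exactly $|\mathcal X_{\mathbf W}|+1$.*

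With one covariate, this shows that $q-c$ in Theorem 2 is tight up to the additive constant. With $n-2$ covariates, it matches Theorem 1.

**Corollary 2.** *For fixed $n\ge3$ and $q$ values per variable, the largest record threshold is $\Theta(q^{n-2})$.*

Sparser confounding can lower the threshold greatly. A *treatment diagram* has covariates $\mathbf W$, treatments $A_1,\dots,A_m$ with $m\ge1$, and target $T$. Its only directed edges among observed variables go from a set $\mathbf W_i\subseteq\mathbf W$ to $A_i$, and from each $A_i$ to $T$. The treatments have no unobserved parents, and the bidirected graph on $\mathbf W\cup\{T\}$ is arbitrary. All treatments and any subset of the covariates are mutable.

A *cut* is a set $\mathbf K\subseteq\mathbf W$ that meets every bidirected path from $T$ to a mutable covariate, possibly at its endpoint. Define the *width*
$$\omega=\min_{\text{cuts }\mathbf K}\ \max_i\ |\mathcal X_{\mathbf K\cap\mathbf W_i}|,$$
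where $|\mathcal X_\emptyset|=1$.

**Theorem 4.** *In a treatment diagram, the record threshold of $P(T\mid do(A_1,\dots,A_m))$ satisfies $\omega\le k^*\le m\omega+1$.*

For one treatment, a minimum weighted vertex cut thus gives the threshold to within one record. For several treatments, even the growth rate is hard to compute.

**Corollary 3.** *With $q$ values per variable, it is NP-hard to distinguish treatment diagrams with $k^*=\Theta(q)$ from those with $k^*=\Theta(q^2)$.*

*Proof.* Given a 3-SAT formula, create one covariate for each occurrence of a literal. For each clause, run a bidirected path from $T$ through its three covariates and make the last one mutable. Add a treatment for each single covariate and for each pair of contradictory occurrences, with those covariates as its parents.

A cut is a set containing an occurrence from every clause. Some cut has no contradictory pair exactly when the formula is satisfiable. The width is $q$ in that case and $q^2$ otherwise. ∎

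## 5 EXAMPLES

Both examples are worked analytically.

### 5.1 Triage

With binary $W$, Theorem 3 gives $k^*=3$. To estimate $P(T\mid do(a))$, keep a site if its first two records have $(W,A)=(-1,a)$ and $(+1,a)$. Of those two records, report the outcome of the one whose score matches the third record's score.

At every retained site, the reported outcome has law $\sum_wP_e(w)P_e(t\mid w,a)=P(t\mid do(a))$. Some kinds of hospital are retained more often than others, but all report the same law, so there is no bias.

### 5.2 Bike Rentals

Subbaswamy, Schulam and Saria predict rentals $R$ from temperature $T$, humidity $H$, wind $W$ and felt temperature $F$. In their diagram, $T,H,W$ are mutable parents of $F$, and $F,H,W$ are the parents of $R$. The bidirected edges are $R\leftrightarrow T\leftrightarrow H\leftrightarrow W$.

For their query, the only relevant district is $\{R\}$. In the pooled diagram we pass to the district $\{R,T,H,W\}$ and delete the sink $T$. This leaves $R$ in a district of its own. The test passes, so their pooling of seasons is justified under their diagram.

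## 6 CONCLUSION

A predictor that can be learned in every environment need not be learnable from many small environments. The pooled diagram decides whether one record per site is enough. When it is not, the sites must grow with the state spaces, and adding more sites cannot compensate.

Two questions remain open. We have found the growth rate for treatment diagrams and in the worst case, but not for every diagram. Also, our lower bounds concern exact identification. They do not say how large the ambiguity in $P_s$ is below the threshold.

# Appendix

## A Tools for the Lower Bounds

The first lemma turns a statement about polynomials into two indistinguishable populations.

**Lemma 1 (Matching).** *Consider models indexed by $\theta$ near $0$ and by $y$ in some set. Suppose their stable mechanisms depend only on $\theta$, and their observed laws $P_{\theta,y}$ are continuous in $\theta$. Suppose also that every linear functional vanishing on all $P_{0,y}^{\otimes k}$ vanishes on all $P_{\theta,y}^{\otimes k}$. Then, for every small $\theta$, some population at $\theta$ and some population at $0$ have the same $k$-record law.*

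*Proof.* Choose $y_1,\dots,y_L$ so that the tensors $P_{0,y_i}^{\otimes k}$ form a basis of the span of all $P_{0,y}^{\otimes k}$. The tensors $P_{\theta,y_i}^{\otimes k}$ lie in this span, and they remain a basis for small $\theta$. Hence
$$\frac1L\sum_iP_{0,y_i}^{\otimes k}=\sum_i\pi_i(\theta)\,P_{\theta,y_i}^{\otimes k},$$
with $\pi_i(\theta)\to1/L$ as $\theta\to0$. The weights are therefore positive for small $\theta$. Summing all entries shows that they add to one. ∎

Next fix a *base model* $(p(\mathbf u),p_v)$. For a connected set $\mathbf B$, let $H(\mathbf B)$ be the space of real functions of $\mathbf B$ and its parents, observed and unobserved, whose sum over $x_v$ is zero for each sink $v$ of $\mathbf B$.

**Lemma 2 (Realization).** *Let $\mathbf B_1,\dots,\mathbf B_L$ be connected sets, with repetitions allowed. Let $\eta_i\in H(\mathbf B_i)$ and $v_i\in\mathbf B_i$. For all small $t_1,\dots,t_L$ there is a model of the diagram in which $t_i$ enters only the mechanism of $v_i$ and, for every $\mathbf B\subseteq\mathbf O$,*
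$$Q[\mathbf B]=\sum_{\mathbf u}p(\mathbf u)\sum_I\ \prod_{i\in I}t_i\eta_i\prod_{v\in\mathbf B\setminus\bigcup_{i\in I}\mathbf B_i}p_v.\tag{2}$$
*Here $I$ ranges over the index sets, including the empty one, for which the $\mathbf B_i$ with $i\in I$ are pairwise disjoint subsets of $\mathbf B$.*

*Proof.* Call a function of the family of $v$ a *perturbation at $v$* if its sum over $x_v$ is zero. We first show that $H(\mathbf B_i)$ is spanned by products $\prod_{v\in\mathbf B_i}\delta_v$ of perturbations. This parallels Lemma 3.7 in the arXiv version of Evans (2018).

Identify each state space with a cyclic group. Over $\mathbb C$, the space is spanned by the characters whose frequency $f_v$ is nonzero at every sink $v$. Fix such a character. Choose a nonzero frequency $f'_v$ for each $v\in\mathbf B_i$, with $f'_v=f_v$ at sinks, and put $f'_y=0$ for arguments $y$ outside $\mathbf B_i$. Assign each argument that is not a sink to one of its children in $\mathbf B_i$. Let $\delta_v$ have frequency $f'_v$ at $v$, and frequency $f_y-f'_y$ at each $y$ assigned to $v$. These are perturbations, and their product is the given character. Expanding into real and imaginary parts proves the claim over $\mathbb R$.

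Two terms on the same set never occur together in (2). By splitting $\eta_i$ into summands, we may therefore assume $\eta_i=\prod_v\delta_{i,v}$.

Choose a bidirected spanning tree of each $\mathbf B_i$. For each edge of each tree, append a new independent uniform sign to an unobserved parent shared by its endpoints. Let $\xi_{i,v}$ be the product of the signs at $v$ in tree $i$. Give $v$ the mechanism
$$p_v+\sum_{i:\,v\in\mathbf B_i}c_{i,v}\,\xi_{i,v}\,\delta_{i,v},$$
where $c_{i,v}=\varepsilon$, except that $c_{i,v_i}=t_i\varepsilon^{1-|\mathbf B_i|}$. This mechanism sums to one. It is positive if we first fix $\varepsilon$ small and then take the $t_i$ small.

Expand the product of these mechanisms over $\mathbf B$ and average over the signs. If index $i$ is chosen on a nonempty proper subset of $\mathbf B_i$, some sign occurs exactly once and the term vanishes. The remaining terms are those of (2). ∎

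The last lemma shows that every relevant district can affect the predictor.

**Lemma 3 (Sensitivity).** *Let $\mathbf C$ be a relevant district. For each observed $v$, fix a surjection $\tau_v:\mathcal X_v\to\{0,1,\bot\}$ and a positive distribution $\lambda_v$ on each of its three fibers. There are a base model with mechanisms of the form $\bar p_v(\tau_v(x_v)\mid\cdot)\,\lambda_v(x_v)$, and a function $\chi\in H(\mathbf C)$, such that adding*
$$\theta\sum_{\mathbf u}p(\mathbf u)\,\chi\prod_{v\in\mathbf D\setminus\mathbf C}p_v\tag{3}$$
*to $Q[\mathbf D]$ changes $P_s$ for every small $\theta\ne0$.*

*Proof.* First let every observed state space be $\{0,1,\bot\}$. Make the unobserved variables uniform on $\{0,1\}$, and make the mechanisms outside $\mathbf D$ uniform. For $v\in\mathbf D$, define a mechanism $p_v$ and a perturbation $\delta_v$ as follows.

If a parent of $v$ equals $\bot$, then $v=\bot$ surely and $\delta_v=0$. Otherwise, for $x_v\in\{0,1\}$, put
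$$p_v=\tfrac12\,\mathbb 1[\text{the members of }v\text{'s family in }\Xi\text{ are all equal}],$$
$$\delta_v=\tfrac12\,\mathbb 1[\text{the members of }v\text{'s family in }\Xi\text{ all equal }1].$$
The values at $x_v=\bot$ make $p_v$ sum to one and $\delta_v$ sum to zero. Let $\chi=\prod_{v\in\mathbf C}\delta_v$.

Set $\mathbf Z$ and $\mathbf X\setminus\{T\}$ to zero. Write the perturbed $P_{\mathbf X}(\mathbf Y)$ at $T=t\in\{0,1\}$ as $N(t)+\theta N'(t)$. Every variable of $\mathbf D$ has a directed path within $\mathbf D$ to $\mathbf Y$, so terms containing $\bot$ vanish. In the nonzero terms, all of $\Xi$ equals $t$. Thus
$$N(0)=N(1)=N'(1)>0,\qquad N'(0)=0.$$
In particular, $N(0)N'(1)\ne N(1)N'(0)$. This persists when we make the mechanisms positive by mixing in a little uniform noise. The ratio of $P_s$ at $t=1$ and $t=0$ then changes for every small $\theta\ne0$.

For general state spaces, compose these functions with the maps $\tau$, and multiply $p_v$ and $\delta_v$ by $\lambda_v(x_v)$. The ratio is multiplied by a constant that does not depend on $\theta$. ∎

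## B Proofs

### B.1 Soundness

*Proof of Theorem 1.* Number the observed variables $1,\dots,n$ in topological order. For $v\in\mathbf B$, put
$$r_v^{\mathbf B}=Q[\mathbf B_{\le v}]/Q[\mathbf B_{<v}],$$
so that $Q[\mathbf B]=\prod_{v\in\mathbf B}r_v^{\mathbf B}$. We follow the moves from $\mathbf O$ to a closed set $\mathbf C$. Along the way, we write each value of $r_v^{\mathbf B}$ as a ratio of homogeneous polynomials in $P_e$ with nonnegative coefficients and common degree $d_v$.

Initially $r_v^{\mathbf O}$ is a ratio of margins, so $d_v=1$. Passing to a district leaves the surviving $r_v$ unchanged, because the other districts cancel. Deleting a sink $w$ leaves $r_v$ unchanged for $v<w$. For $v>w$ it gives
$$r_v^{\mathbf B\setminus\{w\}}=\frac{\sum_{x_w}\prod_{s\in\mathbf B,\,s\le v}r_s^{\mathbf B}}{\sum_{x_w}\prod_{s\in\mathbf B,\,s<v}r_s^{\mathbf B}}.$$
Clearing denominators yields degree at most $\bar q\sum_{s\le v}d_s$. By induction, $d_v\le\bar q^{\,j}\binom{v+j-1}{j}$ after $j$ deletions. Each value of $Q[\mathbf C]$ therefore has a formula of degree at most
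$$\bar q^{\,j}\binom{n+j}{j+1}\le4^n\bar q^{\,j}.$$
If $j=n-1$, only deletions were used, so $Q[\mathbf C]$ is a margin of $P_e$ and has degree one. Otherwise $j\le n-2$.

Relevant districts avoid $\mathbf M$, so their factors depend only on stable mechanisms. Proposition 1 completes the proof. ∎

### B.2 Completeness

*Proof of Theorem 2.* If the test passes, the formulas of B.1, derived in $\mathcal G^+$, recover the relevant factors from $P^{(1)}$.

Otherwise, let $\mathbf C$ be a relevant district whose closure $\mathbf F$ in $\mathcal G^+$ is larger than $\mathbf C$. Take the base model and $\chi$ from Lemma 3.

**Step 1: The structure of $\mathbf F$.** All sinks of $\mathbf F$ lie in $\mathbf C$. Since $\mathbf C$ is closed in $\mathcal G$, the set $\mathbf F$ cannot be connected in $\mathcal G$. Let its districts in $\mathcal G$ be $\mathbf F_0\supseteq\mathbf C$ and $\mathbf F_1,\dots,\mathbf F_r$, with $r\ge1$. Only the new edges of $\mathcal G^+$ join these districts, so each contains a mutable variable.

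Call $v$ a *link* if it is a sink of some $\mathbf F_j$ and $v\notin\mathbf C$. A link is not a sink of $\mathbf F$, so it has a child in another district $\mathbf F_{j'}$. Fix one such child and regard $v$ as an arc $j\to j'$. This gives a directed multigraph without loops on $\{0,\dots,r\}$.

Every node has an outgoing link. For $j\ge1$, any sink of $\mathbf F_j$ is one. The district $\mathbf F_0$ contains a mutable variable, so it strictly contains $\mathbf C$. Since $\mathbf C$ is closed in $\mathcal G$, some sink of $\mathbf F_0$ lies outside $\mathbf C$.

**Step 2: One record is not enough.** Apply Lemma 2 in $\mathcal G^+$ with two terms: $\theta\chi$ on $\mathbf C$, and $-\theta\chi\prod_{v\in\mathbf F\setminus\mathbf C}p_v$ on $\mathbf F$. The second lies in $H(\mathbf F)$ because every sink of $\mathbf F$ is in $\mathbf C$. The two terms cancel in $Q[\mathbf O]$. Only the first contributes to $Q[\mathbf D]$, because $\mathbf F$ meets $\mathbf M$. So $P^{(1)}$ stays fixed while $P_s$ changes, and $k^*\ge2$.

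**Step 3: A family of environments.** Put
$$b_j=\prod_{v\in\mathbf F_j}p_v,\qquad g_0=\chi\prod_{v\in\mathbf F_0\setminus\mathbf C}p_v.$$
Apply Lemma 2 in $\mathcal G$ with the term $\theta\chi$ on $\mathbf C$, and with one term for each element of a basis of each $H(\mathbf F_j)$. Assign the coefficient of each basis term to a mutable variable of $\mathbf F_j$. For small $\theta$ and small $h_j\in H(\mathbf F_j)$, we obtain models with observed law
$$P_{\theta,h}=\sum_{\mathbf u}p(\mathbf u)\,(b_0+\theta g_0+h_0)\prod_{j=1}^r(b_j+h_j)\prod_{v\notin\mathbf F}p_v.\tag{4}$$
Their stable mechanisms depend only on $\theta$. The factor $Q[\mathbf D]$ changes by (3), so $P_s$ changes for small $\theta\ne0$. It remains to verify the hypothesis of Lemma 1. For this purpose, let (4) define a possibly signed array for all $\theta$ and $h$.

We use the tensor product basis of $H(\mathbf F_j)$. Its factors are $\mathbb 1[x_v=a]-\mathbb 1[x_v=a_v^0]$ at each sink, where $a_v^0$ is a fixed reference value and $a\ne a_v^0$, and $\mathbb 1[x_y=a]$ at each other argument.

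**Step 4: Reduction to a statement about supports.** Consider the following property of $k$.

> $(*)$ For any selection of at most $k$ basis elements from each of $H(\mathbf F_1),\dots,H(\mathbf F_r)$, there are $h_j^\circ\in H(\mathbf F_j)$ and $g\in g_0+H(\mathbf F_0)$ such that
> $$g\prod_{j=1}^r(b_j+h_j)\equiv0$$
> whenever each $h_j-h_j^\circ$ is a linear combination of selected elements.

We claim that $(*)$ implies $k^*>k$. Let a linear functional $\Lambda$ vanish on $P_{0,h}^{\otimes k}$ for all small $h$. This expression is polynomial in $h$, so it vanishes for all $h$. Fix $\theta$ and $h_0$, and put
$$\Psi(h_1,\dots,h_r)=\Lambda(P_{\theta,h}^{\otimes k}).$$
This polynomial has degree at most $k$ in each $h_j$.

Suppose $\Psi\ne0$, and take one of its monomials of maximal total degree. The monomial involves at most $k$ coordinates of each $h_j$. Select the corresponding basis elements, apply $(*)$, and freeze all other coordinates at their values in $h_j^\circ$. By maximality, freezing does not change the coefficient of our monomial. So the restricted polynomial is nonzero.

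On this restriction, however, $(*)$ lets us subtract $\theta g$ from the first bracket of (4) without changing the array. The result is (4) with $\theta=0$ and with $h_0$ replaced by $h_0+\theta(g_0-g)\in H(\mathbf F_0)$. So the restricted polynomial is zero, a contradiction. Hence $\Psi=0$, and Lemma 1 gives $k^*>k$.

**Step 5: The bound $q-c$.** Let $\gamma$ be the number of simple directed cycles of links, with parallel links distinguished, and put $c=2^\gamma$. We prove $(*)$ for $k\le q-c$.

If a link $v$ enters $j\ge1$, each selected element of $H(\mathbf F_j)$ is supported on one value of $x_v$. We can therefore reserve $c$ values of $x_v$ at which all these elements vanish. For a link entering $0$, reserve any $c$ values. Label the reserved values of each link bijectively by bit strings with one bit per cycle. Give all other values the zero string. Mark one link on each cycle.

For a link $v$ leaving $j$, we define a reserved value $\phi_v$ as a function of the values of the links entering $j$. For each cycle through $v$, its bit copies that cycle's bit from the preceding link, with a flip if $v$ is the cycle's marked link. Its other bits are zero. Call $v$ *correct* in a configuration if $x_v=\phi_v$. No cycle consists entirely of correct links, since its bit would return to the start after exactly one flip.

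For each link $v$ leaving $j$, define an operator by
$$E_vf=\mathbb 1[x_v=\phi_v]\sum_{x_v}f,\qquad\text{and put}\qquad R_j=\prod_{v\text{ leaving }j}(\mathrm{Id}-E_v).$$
The factors of $R_j$ commute, because the $\phi_v$ depend only on entering links. Consequently:

- $R_jf$ sums to zero over each link leaving $j$.
- $f-R_jf$ vanishes wherever no link leaving $j$ is correct.

Set $h_j^\circ=-R_jb_j$ for $j\ge1$, and $g=g_0-R_0g_0$. The first property gives $h_j^\circ\in H(\mathbf F_j)$. The function $g_0$ sums to zero over each sink of $\mathbf F_0$ that lies in $\mathbf C$, and $R_0$ commutes with these sums. Together with the first property, this gives $R_0g_0\in H(\mathbf F_0)$.

Suppose the product in $(*)$ is nonzero at some configuration. Then $g\ne0$, so some link leaving $0$ is correct. If a correct link enters $j\ge1$, it has a reserved value, so the selected elements of $H(\mathbf F_j)$ vanish. Then $b_j+h_j=b_j-R_jb_j$ is nonzero, so some link leaving $j$ is correct. We can thus follow correct links until a node repeats. This produces a cycle of correct links, which is impossible.

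**Step 6: The bound $q/15$.** We prove $(*)$ for $q\ge12k+6$, with a suitable base model. In Lemma 3, choose every fiber to have at least $4k+2$ values. Split each fiber into $4k+2$ nonempty blocks, and let $\lambda_v$ give these blocks equal mass.

Consider a link $v:j\to j'$. The selected elements at $j$ are supported on at most $k+1$ values of $x_v$, counting the reference value. Those at $j'$ are supported on at most $k$ values. Hence we can choose $s_v:\mathcal X_v\to\{\pm1\}$ that is constant on blocks, equals $+1$ on exactly half the blocks of each fiber, and equals $+1$ on all of these at most $2k+1$ values. Then $\sum_{x_v}p_vs_v=0$.

Let $\sigma_j$ be the product of the $s_v$ over the links entering or leaving $j$. Each link occurs twice, so $\prod_{j=0}^r\sigma_j=1$. The zero sums of $p_vs_v$ and of $\chi$ show that $b_j\sigma_j\in H(\mathbf F_j)$ for $j\ge1$ and that $g_0\sigma_0\in H(\mathbf F_0)$. Set
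$$h_j^\circ=b_j\sigma_j,\qquad g=g_0(1-\sigma_0).$$
The selected elements at $j$ vanish where $\sigma_j=-1$, and so does $b_j+h_j^\circ$. A nonzero product in $(*)$ would therefore require $\sigma_j=1$ for all $j\ge1$ and $\sigma_0=-1$. This contradicts $\prod_j\sigma_j=1$.

It follows that $k^*>(q-6)/12$, which is at least $q/15$ when $q\ge30$. For $q\le30$, Step 2 gives $k^*\ge2\ge q/15$. ∎

### B.3 Covariate Adjustment

In both proofs, fix two values $t_0,t_1$ of $T$ and put $\Delta(t)=\mathbb 1[t=t_1]-\mathbb 1[t=t_0]$.

*Proof of Theorem 3.* Let $d=|\mathcal X_{\mathbf W}|\ge2$. Putting (1) over the common denominator $\prod_wP(w,a)$ gives a formula of degree $d+1$. So $k^*\le d+1$.

For the lower bound, let $U$ be uniform on $\pm1$. Fix a treatment value $a^*$ and a small $\rho>0$. Use the mechanisms
$$p(w\mid u)=\mu_w+u\,y_w,\qquad p(a^*\mid w)=\nu_w/\mu_w,$$
$$p(t\mid a,u)=|\mathcal X_T|^{-1}+\mathbb 1[a=a^*]\,(\theta+\rho u)\,\Delta(t).$$
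Here $\sum_w\mu_w=1$, $\sum_wy_w=0$, $|y_w|<\mu_w$ and $0<\nu_w<\mu_w$. The other treatment values are equally likely. The stable mechanisms depend only on $\theta$, and $P(T\mid do(a^*))$ changes with $\theta$.

The observed law is a fixed linear function of $(\mu,\nu,z)$, where $z_w=\nu_w(\theta+\rho y_w/\mu_w)$. We work in the affine space $\sum_w\mu_w=1$. At $\theta=0$, the environments fill a nonempty open piece of the hypersurface
$$\Phi=\sum_w\mu_wz_w\prod_{w'\ne w}\nu_{w'}=0.$$
The polynomial $\Phi$ has degree $d+1$. It is irreducible, because it is linear in $z$ and its coefficients have no common factor.

Suppose a polynomial vanishes on this piece. Divide it by $\Phi$ as a polynomial in one $z_w$, over the rational functions of the other coordinates. The remainder vanishes on an open set, so it is zero. By Gauss's lemma, $\Phi$ divides the polynomial.

A linear functional of $P^{\otimes d}$ is a polynomial of degree at most $d$ in $(\mu,\nu,z)$. If it vanishes on the environments at $\theta=0$, it must therefore vanish identically. Lemma 1 gives $k^*>d$. ∎

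*Proof of Theorem 4.* **Upper bound.** Let $\mathbf K$ be an optimal cut. Let $\mathbf R$ consist of the covariates reachable from $T$ by bidirected paths avoiding $\mathbf K$. No variable of $\mathbf R$ is mutable. Thus $P(x_{\mathbf R})$ and $P(t\mid x_{\mathbf R},do(\mathbf a))$ depend only on stable mechanisms, and together they determine the target. The first has a formula of degree one.

For the second, write $w_i$ for the value of $\mathbf W_i$. We have
$$Q[\mathbf W\cup\{T\}]=P(\mathbf o)\prod_i\frac{P(w_i)}{P(w_i,a_i)},$$
$$\sum_{x_{\mathbf K}}Q[\mathbf W\cup\{T\}]=Q[\mathbf R\cup\{T\}]\;Q[\mathbf W\setminus(\mathbf K\cup\mathbf R)].$$
Fix the covariates outside $\mathbf K$ and normalize this sum over $t$. The result is $P(t\mid x_{\mathbf R},do(\mathbf a))$. Treatment $i$ contributes $|\mathcal X_{\mathbf K\cap\mathbf W_i}|$ distinct denominators. Clearing them gives degree at most $1+m\omega$, and Proposition 1 applies.

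**Lower bound.** Let $k<\omega$. For $\mathbf R\subseteq\mathbf W$, let $\mathcal F_{\mathbf R}$ be the space of functions of $x_{\mathbf R}$ that sum to zero over each coordinate. In particular, $\mathcal F_\emptyset$ consists of the constants. Call $\mathbf R$ *attached* if $\mathbf R\cup\{T\}$ is connected. Let $\mathcal H$ be the sum of the $\mathcal F_{\mathbf R}$ over attached sets that contain a mutable covariate.

Fix treatment values $\mathbf a^*$ and use uniform base mechanisms. Apply Lemma 2 with the term $\theta\,\mathbb 1[\mathbf a=\mathbf a^*]\Delta(t)$ on $\{T\}$. For each attached $\mathbf R$ containing a mutable covariate, also include the terms $\mathbb 1[\mathbf a=\mathbf a^*]\Delta(t)f$ on $\mathbf R\cup\{T\}$, for $f$ in a basis of $\mathcal F_{\mathbf R}$. Assign their coefficients to a mutable covariate of $\mathbf R$. All these sets contain $T$, so no two terms occur together in (2).

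Let treatment $i$ equal $a_i^*$ with probability $e_i(w_i)$, and be uniform over its other values otherwise. For small $\theta$ and small $h\in\mathcal H$, the observed law is
$$P_{\theta,h,e}=\frac1{|\mathcal X_{\mathbf W}|}\left(\frac{\prod_ip_{A_i}}{|\mathcal X_T|}+\mathbb 1[\mathbf a=\mathbf a^*]\,\Delta(t)\,(\theta+h(\mathbf w))\prod_ie_i(w_i)\right).$$
The stable mechanisms depend only on $\theta$, and the target changes with $\theta$.

Let $\Lambda$ vanish on $P_{0,h,e}^{\otimes k}$ for all admissible $h$ and $e$, and hence for all real ones. Suppose $\Lambda(P_{\theta,h,e}^{\otimes k})$ is a nonzero polynomial in $e$ for some $\theta$ and $h$. Its degree in each $e_i$ is at most $k$. Keeping the coordinates of one monomial and setting the others to zero, we find a point where it is nonzero and each $e_i$ has at most $k$ nonzero entries. At that point, let
$$\Omega=\Big\{\mathbf w:\prod_ie_i(w_i)\ne0\Big\}.$$

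If some $h'\in\mathcal H$ equaled one on $\Omega$, we would have $P_{\theta,h,e}=P_{0,h+\theta h',e}$, a contradiction. By linear duality, there is therefore a function $\ell$ supported on $\Omega$ that is orthogonal to $\mathcal H$ but not to the constants.

Choose a maximal attached set $\mathbf R$ such that $\langle\ell,f\rangle\ne0$ for some $f\in\mathcal F_{\mathbf R}$. One exists because the empty set qualifies. It contains no mutable covariate, since $\ell$ is orthogonal to $\mathcal H$. Hence the set $\mathbf K$ of covariates outside $\mathbf R$ with a bidirected edge to $\mathbf R\cup\{T\}$ is a cut.

For nonempty $\mathbf K'\subseteq\mathbf K$ and $f'\in\mathcal F_{\mathbf K'}$, the set $\mathbf R\cup\mathbf K'$ is attached and $ff'\in\mathcal F_{\mathbf R\cup\mathbf K'}$. Maximality gives $\langle\ell f,f'\rangle=0$. Such $f'$ span all functions on $\mathcal X_{\mathbf K}$ with total sum zero. So the margin of $\ell f$ on $\mathcal X_{\mathbf K}$ is constant. It is nonzero because $\langle\ell,f\rangle\ne0$.

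It follows that $\Omega$ projects onto all of $\mathcal X_{\mathbf K}$. Each $e_i$ then has at least $|\mathcal X_{\mathbf K\cap\mathbf W_i}|$ nonzero entries, which contradicts $k<\omega$. The hypothesis of Lemma 1 therefore holds, and $k^*\ge\omega$. ∎
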